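# Double Auctions That Are Efficient Under Every Order of Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of a double auction can depend entirely on who bids first. Naveen and Sundaresan showed that an auction for mobile data offloading yields no trade under simultaneous bidding, and recovers part of the optimal welfare if the network-manager makes the link-supplier lead. We construct auctions in which the manager neither controls nor knows the order of moves. There may be any number of users and suppliers, with finite capacities and continuously differentiable concave pay-offs and convex costs. The order of moves is an arbitrary partial order, so Nash, Stackelberg and fully sequential play are special cases. Agents know the pay-offs and the order, and use pure strategies.

For a single resource, our first auction asks each agent for two numbers and has a continuous outcome rule. Whenever there are gains from trade, it has an equilibrium under every order. Every equilibrium is budget balanced and benefits every agent, and it is fully efficient once the gains reach a threshold $\varepsilon>0$ that the manager may choose freely. Our second auction asks for three numbers and is discontinuous. It needs no threshold: under every order an equilibrium exists, and every equilibrium is efficient, individually rational and budget balanced. Both auctions are feasible and free of deficit at all bids. Finally, we show that a first-mover advantage cannot be avoided.

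**Index Terms.** Network utility maximization, double auction, Nash equilibrium, Stackelberg equilibrium, full implementation.

## I. Introduction

In mobile data offloading and in network slicing, *users* buy a divisible resource from *link-suppliers*. A *network-manager*, who knows neither the users' pay-offs nor the suppliers' costs, collects bids and sets rates and payments. The manager wants to maximize welfare without subsidizing the market and without leaving any participant worse off.

Naveen and Sundaresan [1] found that timing is decisive in such markets. When strategic agents bid simultaneously in the double auction of Iosifidis et al. [2], the only Nash equilibrium has no trade. When the supplier bids first under the same allocation and payment rules, the efficiency is $3/4$ for linear pay-offs and a quadratic cost. They therefore proposed that the manager enforce this order. The remedy is partial. For other convex costs the efficiency can be arbitrarily close to zero, and with several suppliers they establish existence of equilibrium only for linear pay-offs.

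The order of moves is also hard to enforce. A manager can decide when bids are submitted, but cannot prevent an operator from publicly committing to a bid beforehand, or from learning a rival's bid. This leads to the question that we study: *is there a single auction that is efficient whoever leads?* We show that there is, with bids whose size does not grow with the market.

### A. Related Work

Allocation through surrogate utilities goes back to Kelly [3]. Johari et al. [4] bound its efficiency loss when users are strategic and the supply side is passive. Yang and Hajek [5] and Johari and Tsitsiklis [6] obtain efficient Nash equilibria by combining one-parameter surrogates with VCG payments, without budget balance.

Efficient mechanisms for a *fixed* order of moves are well known. Reichelstein and Reiter [7] and Dubey and Sondermann [8] obtain competitive allocations from simultaneous bids. Moore and Repullo [9], Echenique and Núñez [10] and Funaki et al. [11] use sequential mechanisms in which the designer assigns the order and the roles.

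The work closest to our question is that of Häfner, Pycia and Zeng [12], where the designer cannot control who sees whose actions; see also [13]. Their model allows private information and uncertainty about the order. They characterize when *some* equilibrium delivers a prescribed pay-off schedule regardless of leakage, and apply this to one-sided auctions. We assume complete information among the agents and require *every* equilibrium of a two-sided market to be efficient, individually rational and budget balanced. Pay-offs must then be allowed to depend on the order (Theorem 3). We know of no earlier auction that meets these requirements under all orders.

Several of our ingredients are borrowed. Paying a declared valuation minus a constant comes from menu auctions [14]. Lowering the probability of agreement as claims become incompatible is Nash's smoothing of the demand game [15]. Our recursion for the agents' rents resembles Hinnosaar's for sequential contests [16]. The offer to cover a shortfall in Section IV is in the spirit of dominant assurance contracts [17], and the deadlock rule there is a form of integer game [18], [19]. Theorem 3 uses the envelope argument of Holmström [20].

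### B. Our Contributions

All results concern pure-strategy equilibria in the model of Section II, which has $K$ resources. The single-link and parallel-link markets of [1] have $K=1$.

1. We give a continuous auction with $K+1$ numbers per agent. For every order of moves and every market with gains from trade, we prove that an equilibrium exists, that every equilibrium selects optimal rates, and we determine the probability of trade. Trade is certain when the gains are at least $\varepsilon$ (Theorem 1).
2. We give a discontinuous auction with $K+2$ numbers per agent that is exactly efficient for every market and every order (Theorem 2).
3. We show that in any auction with these guarantees, an agent who precedes all others can earn almost its whole marginal contribution in some equilibrium (Theorem 3).

### C. An Implementation Theory Perspective

Usually the designer chooses the game tree as well as the outcome rule. Here the designer chooses only the messages and the outcome rule. Theorem 2 says that one such choice fully implements the welfare-maximizing allocations in Nash equilibrium, in Stackelberg equilibrium with any set of leaders, and in subgame-perfect equilibrium for any division of the agents into stages. Timing then affects only how the surplus is divided.

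### D. Paper Outline

Section II gives the model. Sections III and IV present the two auctions, Section V treats the division of the surplus, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. The Market

There is a set $N$ of $n\ge2$ agents and there are $K$ divisible resources. Agent $i$ receives a net trade $x_i$ in the box $X_i=\prod_k[a_i^k,b_i^k]$, where

$$a_i^k\le 0\le b_i^k,\qquad a_i^k<b_i^k,\qquad \sum_i a_i^k<0<\sum_i b_i^k. \tag{1}$$

If it pays $t_i$, its pay-off is $u_i(x_i)-t_i$. The function $u_i$ is concave and continuously differentiable on $X_i$, with $u_i(0)=0$. Agents maximize expected pay-off. The manager knows only the boxes.

Let $X=\{x\in\prod_iX_i:\sum_ix_i=0\}$. The social optimum is given by

SYSTEM
$$W=\max_{x\in X}\ \sum_i u_i(x_i). \tag{2}$$

Since $0\in X$, we have $W\ge0$.

To recover the model of [1] with link capacities $C_\ell$, take $K=1$. User $m$ has $X_m=[0,\sum_\ell C_\ell]$ and $u_m=U_m-U_m(0)$. Supplier $\ell$ has $X_\ell=[-C_\ell,0]$ and $u_\ell(x)=V_\ell(0)-V_\ell(-x)$. Each user's rate can be split among the links in proportion to their supplies.

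We use the KKT conditions in the following form. For concave, continuously differentiable functions $h_j$ and a point $x\in X$, put

$$\pi_-^k=\max_{j:\,x_j^k<b_j^k}\partial_kh_j(x_j),\qquad \pi_+^k=\min_{j:\,x_j^k>a_j^k}\partial_kh_j(x_j). \tag{3}$$

Both index sets are nonempty by (1). The point $x$ maximizes $\sum_jh_j(x_j)$ over $X$ if and only if $\pi_-^k\le\pi_+^k$ for every $k$. The vectors $p$ with $\pi_-\le p\le\pi_+$ are exactly those for which each $x_j$ maximizes $h_j(\xi)-p\cdot\xi$ over $X_j$. We say that these prices *support* $x$.

### B. Orders of Moves

A *mechanism* consists of a set of bids for each agent and an outcome rule. The rule maps a bid profile $s$ to a lottery over trades in $X$ and payments. Let $Q_i(s)$ be the expected pay-off of agent $i$.

An *order of moves* is a strict partial order $\prec$ on $N$, where $i\prec j$ means that $j$ sees the bid of $i$ before bidding. Transitivity says that whoever sees a bid also sees what its author saw, as in the partially nested information structures of [21]. Write

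$$P_i=\{j:j\prec i\},\qquad F_i=\{j:i\prec j\},\qquad \bar F_i=F_i\cup\{i\}.$$

We call $P_i$ the *predecessors* and $F_i$ the *followers* of $i$. The pay-off functions and the order are common knowledge among the agents.

A strategy $\sigma_i$ maps the bids of $P_i$ to a bid of $i$. Given $\sigma$, agent $j$ is a *deviator* in a profile $s$ if $s_j\ne\sigma_j(s_{P_j})$. Agent $i$ is *informed* at $s$ if every deviator belongs to $P_i$.

Each possible observation of $i$ corresponds to exactly one profile at which $i$ is informed, namely the one in which everybody outside $P_i$ follows $\sigma$. This is the natural forecast for $i$, since its predecessors know nothing that it does not. Let $s[s_i']$ be the profile in which $i$ bids $s_i'$, its followers respond according to $\sigma$, and all other bids stay as in $s$.

**Definition 1 (Equilibrium).** A strategy profile $\sigma$ is an equilibrium if $Q_i(s)\ge Q_i(s[s_i'])$ for every agent $i$, every profile $s$ at which $i$ is informed, and every bid $s_i'$. Its outcome is that of the profile with no deviators.

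For the empty order this is Nash equilibrium. If all suppliers precede all users and there are no other relations, it is the Stackelberg equilibrium of [1]. Whenever the agents move in publicly observed stages, it is subgame-perfect equilibrium.

**Definition 2 (Timing-proof mechanism).** An outcome is *efficient* if its trade solves SYSTEM with probability one. It is *individually rational* if every expected pay-off is nonnegative, and *budget balanced* if the payments sum to zero. A mechanism is *timing-proof* if, for all pay-off functions and every order, an equilibrium exists and every equilibrium outcome has these three properties.

*Remark.* Individual rationality is required in equilibrium. One cannot also give every agent a bid that guarantees it zero trade and zero payment. In a mechanism without deficits, those bids would form a no-trade Nash equilibrium.

### C. The Network Problem

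In both auctions, agent $i$ submits a *slope* $\theta_i\in\mathbb R^K$ and a *claim* $d_i\in\mathbb R$. The slope defines the surrogate pay-off $w_i(\xi)=\theta_i\cdot\xi-|\xi|^2/2$. The bid is read as an offer to pay $w_i(\xi)-d_i$ for the trade $\xi$. The manager computes the unique solution $x$ of

NETWORK
$$\max_{x\in X}\ \sum_iw_i(x_i), \tag{4}$$

and the price $p=(\pi_-+\pi_+)/2$, using (3) with $h_j=w_j$. Define the *gap* and the *fines* by

$$G=\sum_i\big(d_i-w_i(x_i)\big),\qquad f_i=|\theta_i-x_i-p|. \tag{5}$$

The gap is the deficit that the offers would create. We write $G^+=\max\{G,0\}$ and $G^-=\max\{-G,0\}$.

The fine is the distance between the agent's surrogate marginal value and the price. By (3), it is zero whenever $x_i$ is interior to $X_i$. Its purpose is to rule out a breakdown in which users quote very low values and suppliers quote very high costs.

## III. A Continuous Auction

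Fix $\varepsilon>0$ and put

$$\kappa(z)=\frac{\varepsilon}{n^2}\log\Big(1+\frac zn\Big),\qquad z\ge0. \tag{6}$$

> **CONTINUOUS CLAIMS MECHANISM (CCM)**
>
> 1. Each agent submits $(\theta_i,d_i)$.
> 2. The manager computes $x$, $G$ and the fines, and finds the $z\ge0$ with $n\kappa(z)=G^+$.
> 3. With probability $e^{-z}$, the trade $x$ is executed and agent $i$ pays
> $$t_i=w_i(x_i)-d_i+\kappa(z)+f_i. \tag{7}$$
> Otherwise there is no trade and no payment.

Thus a positive gap is shared equally, and it lowers the probability of trade. This probability may also be read as the fraction of time for which the contract is active.

Given an order, define the *rent* of each agent recursively, starting from those without followers:

$$r_i(z)=(n-1-|F_i|)\,\kappa'(z)-\sum_{j\in F_i}r_j'(z). \tag{8}$$

**Theorem 1.** *In CCM, the trade, the payments and the probability of trade are continuous in the bids. At all bids the trade is feasible and there is no deficit. For every order of moves and all pay-offs with $W>0$, an equilibrium exists, and every equilibrium has the following properties.*

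*(a) The trade $x$ solves SYSTEM and the payments sum to zero.*

*(b) The number $z$ is the least nonnegative number with $\sum_ir_i(z)\le W$. If $W\ge\varepsilon$, then $z=0$ and the outcome is efficient. In all cases the expected loss of welfare is less than $\varepsilon$.*

*(c) Agent $i$ receives at least $e^{-z}r_i(z)>0$, and exactly this amount if it has a predecessor.*

*Proof:* See Appendix B. ∎

The idea is that any agent can leave its followers their rents and claim the remainder. It therefore chooses its slope to maximize a hybrid welfare, which counts its own and its followers' true pay-offs and everybody else's surrogates. The fines ensure that these separate optimality conditions combine into optimality for the whole market. Since the probability of trade never reaches zero, followers keep an interest in efficient rates even after an excessive claim.

*Example.* Take one user with $U(x)=2x$ and one supplier with $V(y)=y^2$. Without a capacity constraint, the auction studied in [1] has efficiency $0$ under simultaneous bids and $3/4$ when the supplier leads. Now run CCM with capacity $2$ and $\varepsilon\le1$. Here $W=1$, and the optimal rate $1$ is traded with certainty under every order. The user pays $2-\varepsilon/8$ if the supplier leads, $1+\varepsilon/8$ if the user leads, and an amount between these two if they bid simultaneously.

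## IV. An Exactly Efficient Auction

Theorem 1 leaves a small loss in markets with small gains from trade, and it does not cover $W=0$. To remove both restrictions, we let the agents decide who covers a gap.

> **EXACT CLAIMS MECHANISM (ECM)**
>
> 1. Each agent submits $(\theta_i,d_i)$ and a *cover* $c_i\ge0$. Let $c=\sum_ic_i$.
> 2. The manager computes $x$, $G$ and the fines.
> 3. If $G>0$ and $c=0$, there is a *deadlock*. No trade occurs, and each agent whose claim is smallest pays $1$.
> 4. Otherwise, set $z=0$ if $G\le0$ and $z=G/c$ if $G>0$. With probability $e^{-z}$, the trade $x$ is executed and agent $i$ pays
> $$t_i=w_i(x_i)-d_i+(1+z)c_i+f_i. \tag{9}$$
> With the remaining probability there is no trade and no payment.

**Theorem 2.** *ECM is timing-proof. At all bids its trade is feasible and there is no deficit. For all pay-offs and every order, the equilibrium trades are exactly the solutions of SYSTEM. In every equilibrium $c=G=0$, no fine is paid, and every agent with a predecessor receives pay-off zero.*

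*Proof:* See Appendix C. ∎

Covers and lotteries are never used on the equilibrium path. They matter because an agent who offers a small cover forces its followers to coordinate on efficient rates. In a deadlock, an agent with a predecessor can avoid the penalty by claiming more than that predecessor. Somebody must pay it, however, so deadlock never occurs on the path.

### Discussion on Practical Implementation

In both auctions the manager needs only a one-dimensional search for each resource. The solution of NETWORK is $\theta_i-p$ clipped to $X_i$, at a price that clears the market. Neither auction uses the arrival times of bids. The guarantees therefore also hold when the order is drawn at random or chosen by the agents, provided that it is commonly known before bidding starts.

The deadlock rule of ECM is open to the usual objection to integer games [19]. CCM has no such rule, and is the more natural choice when a small threshold is acceptable.

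## V. Division of the Surplus

In both auctions, a supplier who precedes everyone takes almost all the gains from trade. If it is the only supplier, no other design can exclude this outcome. Let

$$W_{-i}=\max\Big\{\sum_{j\ne i}u_j(x_j):x\in X,\ x_i=0\Big\}.$$

**Theorem 3.** *Fix $\varepsilon\ge0$, a mechanism with arbitrary bid sets, and an order in which agent $i$ precedes all others. Suppose that for all pay-offs with $W>\varepsilon$, an equilibrium exists and every equilibrium is efficient, individually rational and budget balanced. Then, for all such pay-offs, the supremum of agent $i$'s equilibrium pay-offs is at least*
$$W-\max\{W_{-i},\varepsilon\}.$$

*Proof:* See Appendix D. ∎

A sole supplier has $W_{-i}=0$. When it leads, no such mechanism can guarantee the users a total greater than $\varepsilon$. With one user and one supplier, the theorem applies to either agent as leader. Hence, if $W>2\varepsilon$, no mechanism that has these properties under both orders gives the same pay-off vector in all their equilibria.

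## VI. Conclusion

Efficiency in a resource trading market does not require control over the order of bids. For a single resource, three numbers per agent make every pure equilibrium efficient, individually rational and budget balanced under every order of moves. Two numbers and a continuous rule do the same whenever the gains from trade reach an arbitrarily small threshold fixed in advance. Our results assume that agents know each other's pay-offs and the order. They do not address mixed equilibria, uncertainty about who observes whom, or learning dynamics, and we do not claim that the bids have minimal dimension.

## Appendix A: Two Lemmas

Call $A\subseteq N$ *closed* if $F_i\subseteq A$ for every $i\in A$. The sets $F_i$ and $\bar F_i$ are closed. If $i$ is informed at $s$, then all deviators in $s[s_i']$ lie in $P_i\cup\{i\}$. Hence every follower of $i$ is informed at $s[s_i']$.

For any set $A$, define the hybrid welfare and its maximum by

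$$H_A(x)=\sum_{j\in A}u_j(x_j)+\sum_{j\notin A}\big(w_j(x_j)-d_j\big),\qquad R_A=\max_{x\in X}H_A(x). \tag{10}$$

Both depend only on the bids outside $A$. Note that $R_N=W$ and $R_\emptyset=-G$.

**Lemma 1.**

*(a) Fix the bids outside $\bar F_i$. For any $\gamma>0$ and $\rho\in\mathbb R$, there is a pair $(\theta_i,d_i)$ such that $R_{F_i}=\rho$ and every maximizer $x$ of $H_{F_i}$ satisfies $x_i\in\operatorname{int}X_i$ and $H_{\bar F_i}(x)\ge R_{\bar F_i}-\gamma$.*

*(b) Let $A$ be closed and let $x$ solve NETWORK. Suppose that, for every $i\in A$, $f_i=0$ and $x$ maximizes $H_{\bar F_i}$. Then $x$ maximizes $H_A$.*

*(c) Fix the bids outside a nonempty set $A$, and let $x$ maximize $H_A$. There are slopes for the members of $A$ such that $x$ maximizes $H_{A'}$ for every $A'\subseteq A$ (in particular, $x$ solves NETWORK), and $f_j=0$ for every $j\in A$.*

*Proof:* (a) By (1), $X$ contains a point interior to $\prod_jX_j$. By convexity, such points are dense in $X$. Choose one, $y$, with $H_{\bar F_i}(y)\ge R_{\bar F_i}-\gamma$. The function

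$$\varphi(\xi)=\max\{H_{\bar F_i}(x)-u_i(x_i):x\in X,\ x_i=\xi\}$$

is concave. It is finite near $y_i$, because another agent can absorb any small change in $y_i$. So it has a supergradient $q$ at $y_i$.

Put $\theta_i=y_i-q$. Then $y_i$ is the unique maximizer of the strictly concave function $w_i+\varphi$. Every maximizer $x$ of $H_{F_i}$ therefore has $x_i=y_i$, and
$$H_{\bar F_i}(x)=u_i(y_i)+\varphi(y_i)\ge H_{\bar F_i}(y).$$
Finally, $d_i$ shifts $H_{F_i}$ by a constant, so it can be chosen to give $R_{F_i}=\rho$.

(b) Let $h_j$ denote agent $j$'s term in $H_A$. Take $i\ne j$ and $k$ with $x_i^k<b_i^k$ and $x_j^k>a_j^k$. By (3), it suffices to show that $\partial_kh_i(x_i)\le\partial_kh_j(x_j)$.

If neither agent is in $A$, this follows from NETWORK. If exactly one is in $A$, call it $m$. If both are in $A$ and they are comparable, let $m$ be the earlier one. In these two cases the terms of $i$ and $j$ in $H_{\bar F_m}$ are $h_i$ and $h_j$, so the inequality follows from the optimality of $x$ for $H_{\bar F_m}$.

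If both are in $A$ and they are incomparable, then

$$\partial_ku_i(x_i)\le\partial_kw_j(x_j)=p^k=\partial_kw_i(x_i)\le\partial_ku_j(x_j).$$

The inequalities come from optimality for $H_{\bar F_i}$ and $H_{\bar F_j}$, and the equalities from $f_i=f_j=0$.

(c) Let $\pi_\pm$ be given by (3) for $H_A$. Choose a supporting price $q$ as follows. If $x_j^k=a_j^k$ for all $j\in A$, put $q^k=\pi_+^k$. If $x_j^k=b_j^k$ for all $j\in A$, put $q^k=\pi_-^k$. Otherwise take any $q^k\in[\pi_-^k,\pi_+^k]$.

Set $\theta_j=x_j+q$ for $j\in A$. Then $\nabla w_j(x_j)=q$, so $q$ supports $x$ for every $H_{A'}$ with $A'\subseteq A$.

Let $\hat\pi_\pm$ be given by (3) for NETWORK, so that $\hat\pi_-\le q\le\hat\pi_+$. A member of $A$ below its upper bound forces $\hat\pi_-^k=q^k$, and a member above its lower bound forces $\hat\pi_+^k=q^k$. If no member is above its lower bound, the minimum in (3) involves only agents outside $A$, and so $\hat\pi_+^k=\pi_+^k=q^k$. The case in which no member is below its upper bound is symmetric. Thus the manager's price is $q$, and $f_j=0$ on $A$. ∎

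A *plan* prescribes bids for the members of each closed set $A$, as a function of the bids outside $A$. Call a plan *stable* if the following holds for every closed $A$, all bids outside $A$, and every $i\in A$. Starting from the prescribed profile, $i$ cannot gain by changing its bid, when its followers then bid according to the plan for $F_i$ and all other bids stay fixed.

**Lemma 2.** *For every stable plan, there is an equilibrium whose bids on the path are those prescribed for $N$.*

*Proof:* A *record* $\Delta$ is a set of agents together with one bid for each. Let $A(\Delta)$ be the closed set of agents who follow all agents in $\Delta$, with $A(\emptyset)=N$. Write $\Delta|P_j$ for the restriction of $\Delta$ to $P_j$.

Define a profile $s^\Delta$ by induction on $|\Delta|$. Agents in $\Delta$ make their recorded bids. Any other agent $j\notin A(\Delta)$ bids $s_j^{\Delta|P_j}$, which is already defined because $\Delta|P_j$ is smaller than $\Delta$. Given these bids, the members of $A(\Delta)$ follow the plan. Then $s_j^\Delta=s_j^{\Delta|P_j}$ for every $j$ outside $\Delta$.

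Now define the strategies recursively along the order. By transitivity, agent $j$ can tell which of its predecessors have deviated. It forms the record $\Delta_j$ of their bids and bids $s_j^{\Delta_j}$. With these strategies, every profile $s$ equals $s^\Delta$, where $\Delta$ is the record of its deviators.

Suppose $i$ is informed at $s=s^\Delta$. Then $i\in A(\Delta)$, and $s$ follows the plan on $A(\Delta)$. If $i$ changes its bid, it is added to the record. The new record $\Delta'$ has $A(\Delta')=F_i$, so the followers of $i$ bid according to the plan for $F_i$. By stability, $i$ does not gain. ∎

## Appendix B: Proof of Theorem 1

The trade is always in $X$, and the payments (7) sum to $G^-+\sum_if_i\ge0$.

For continuity, note that $x$ is the Euclidean projection of $\theta$ onto $X$. For each $k$, the interval $[\pi_-^k,\pi_+^k]$ consists of those $\pi$ for which the numbers $\theta_i^k-\pi$, clipped to $[a_i^k,b_i^k]$, sum to zero. Its endpoints are nondecreasing in each $\theta_i^k$, and they shift by $\tau$ when all the $\theta_i^k$ shift by $\tau$. They are therefore 1-Lipschitz in the supremum norm. Continuity of $p$, the fines, $z$ and the payments follows.

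Assume from now on that $W>0$. Write $g_i=u_i(x_i)-t_i$, so that $Q_i=e^{-z}g_i$.

***Step 1: Rents and accounting.*** Unrolling (8) gives a sum over the chains that start at $i$:

$$r_i(z)=\frac{\varepsilon}{n^2}\sum_{m\ge0}\ \sum_{i=i_0\prec\dots\prec i_m}\big(n-1-|F_{i_m}|\big)\frac{m!}{(n+z)^{m+1}}.$$

All coefficients are nonnegative, and a chain ending at an agent without followers has a positive one. So $r_i$ is positive and decreases strictly to zero. In total there are at most $\binom n{m+1}\le n^{m+1}/m!$ chains with $m+1$ elements. Hence

$$\sum_ir_i(0)\le\frac{\varepsilon}{n^2}(n-1)n<\varepsilon. \tag{11}$$

For $A\subseteq N$, put

$$\Phi_A(z)=\sum_{j\in A}r_j(z)-(n-|A|)\kappa(z),\qquad z_A=\min\{z\ge0:\Phi_A(z)\le R_A\}.$$

The function $\Phi_A$ is continuous and strictly decreasing. It tends to $-\infty$ if $A\ne N$, and to $0<R_N$ if $A=N$. Thus $z_A$ exists. Moreover, $z=z_A$ if and only if $R_A-\Phi_A(z)\ge0$, with equality when $z>0$.

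Call a profile *settled on $A$* if its trade $x$ maximizes $H_A$ and $z=z_A$. Every profile is settled on $\emptyset$.

Summing (7) over $A$ and using $G=n\kappa(z)-G^-$ gives

$$\sum_{j\in A}\big(g_j-r_j(z)\big)=H_A(x)-\Phi_A(z)-G^--\sum_{j\in A}f_j. \tag{12}$$

***Step 2: One agent's problem.*** Fix $i$ and the bids outside $\bar F_i$. Define
$$\psi_i(z)=R_{\bar F_i}-\Phi_{F_i}(z)-\kappa(z).$$
By (8), $\psi_i'=r_i$. Also $\psi_i-r_i=R_{\bar F_i}-\Phi_{\bar F_i}$. The derivative of $e^{-z}\psi_i(z)$ is therefore $e^{-z}(\Phi_{\bar F_i}(z)-R_{\bar F_i})$. So $e^{-z}\psi_i(z)$ has the unique maximizer $z_{\bar F_i}$ on $[0,\infty)$. Denote its maximum by $Q_i^*$.

From (7) and (10), $g_i=H_{\bar F_i}(x)-H_{F_i}(x)-\kappa(z)-f_i$. At a profile settled on $F_i$, this becomes

$$g_i=\psi_i(z)-\big[R_{\bar F_i}-H_{\bar F_i}(x)\big]-\big[R_{F_i}-\Phi_{F_i}(z)\big]-f_i. \tag{13}$$

Both brackets are nonnegative, so $Q_i\le Q_i^*$. Equality holds exactly when $z=z_{\bar F_i}$ and both brackets and $f_i$ vanish.

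Suppose that every bid of $i$ leads to a profile settled on $F_i$. Apply Lemma 1(a) with $\rho=\Phi_{F_i}(z_{\bar F_i})$. Then $z=z_{\bar F_i}$, the second bracket and the fine vanish, and the first bracket is at most $\gamma$. So $i$ can obtain a pay-off arbitrarily close to $Q_i^*$.

***Step 3: Properties of every equilibrium.*** Fix an equilibrium. We show by induction on $|A|$ that if $A$ is closed and all its members are informed at $s$, then $s$ is settled on $A$. The empty set was treated in Step 1.

Let $i\in A$. The set $F_i$ is closed and smaller than $A$, and its members are informed after any bid of $i$. By induction, every such bid leads to a profile settled on $F_i$. Since $s_i$ is optimal, Step 2 gives $Q_i(s)=Q_i^*$. Consequently,

$$f_i=0,\qquad H_{\bar F_i}(x)=R_{\bar F_i},\qquad R_{F_i}=\Phi_{F_i}(z),\qquad z=z_{\bar F_i}. \tag{14}$$

Also $g_i-r_i(z)=R_{\bar F_i}-\Phi_{\bar F_i}(z)$. This is nonnegative, and it is zero if $z>0$.

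Some member of $A$ has no followers. For that member, the third equality in (14) reads $G=n\kappa(z)$, so $G^-=0$. By Lemma 1(b), $x$ maximizes $H_A$. Now (12) shows that $R_A-\Phi_A(z)$ is nonnegative, and is zero if $z>0$. Hence $z=z_A$, which completes the induction.

On the equilibrium path every agent is informed, so we may take $A=N$. Then $x$ solves SYSTEM, $G^-=0$ and all fines vanish, which proves (a). The equality $z=z_N$ and (11) give $z=0$ when $W\ge\varepsilon$. Otherwise the loss is $(1-e^{-z})W<\varepsilon$. This proves (b).

We have shown that $g_j\ge r_j(z)$ for all $j$. If $j\in F_i$, then (12) for $F_i$, together with (14), forces equality. This proves (c).

***Step 4: Existence.*** We construct a stable plan. Given a nonempty closed set $A$ and the bids outside it, choose a maximizer $x$ of $H_A$ and slopes as in Lemma 1(c). Let $z=z_A$, and choose an agent $i_A\in A$ with no predecessor in $A$. Set the targets

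$$\hat g_j=r_j(z)\quad(j\in A,\ j\ne i_A),\qquad \hat g_{i_A}=r_{i_A}(z)+R_A-\Phi_A(z),$$

and the claims $d_j=\hat g_j+\kappa(z)+w_j(x_j)-u_j(x_j)$. Then
$$G=\sum_{j\in A}\hat g_j+|A|\kappa(z)-R_A=n\kappa(z).$$
So the mechanism produces this $x$ and this $z$. The profile is settled on $A$, and $g_j=\hat g_j$ on $A$.

Let $i\in A$. By Lemma 1(c), $x$ maximizes $H_{\bar F_i}$. Since $i_A\notin F_i$, identity (12) for $\bar F_i$ gives
$$R_{\bar F_i}-\Phi_{\bar F_i}(z)=g_i-r_i(z).$$
The right side is nonnegative, and it is zero if $z>0$. Hence $z=z_{\bar F_i}$ and $g_i=\psi_i(z)$, so $Q_i=Q_i^*$.

After any other bid of $i$, the plan yields a profile settled on $F_i$, where $Q_i\le Q_i^*$. The plan is therefore stable, and Lemma 2 gives an equilibrium. ∎

## Appendix C: Proof of Theorem 2

The trade is always in $X$. In a deadlock the manager only receives money. Otherwise $G=zc-G^-$, and the payments (9) sum to $G^-+c+\sum_if_i\ge0$.

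For $A\subseteq N$, put $c_{-A}=\sum_{j\notin A}c_j$ and redefine
$$\Phi_A(z)=(|A|-z)\,c_{-A}.$$
When $c_{-A}>0$, define $z_A$ and "settled on $A$" from this $\Phi_A$ as in Appendix B. Every profile with $c>0$ is settled on $\emptyset$.

Outside a deadlock, write $g_i=u_i(x_i)-t_i$. Then (9) gives

$$g_i=H_{\bar F_i}(x)-H_{F_i}(x)-(1+z)c_i-f_i, \tag{15}$$

$$\sum_{j\in A}(g_j-c_{-A})=H_A(x)-\Phi_A(z)-G^--\sum_{j\in A}(c_j+f_j). \tag{16}$$

***Step 1: One agent's problem.*** Fix $i$ and the bids outside $\bar F_i$. Put

$$E_i=c_{-\bar F_i},\qquad \psi_i(z)=R_{\bar F_i}+(z-|F_i|)E_i,\qquad Q_i^*=\sup_{z\ge0}e^{-z}\psi_i(z)\ge0.$$

We have $\psi_i'=E_i$ and $\psi_i-E_i=R_{\bar F_i}-\Phi_{\bar F_i}$. So if $E_i>0$, the supremum is attained exactly at $z_{\bar F_i}$. If $E_i=0$, then $Q_i^*=\max\{R_{\bar F_i},0\}$.

Suppose $E_i+c_i>0$ and the profile is settled on $F_i$. Then (15) becomes

$$g_i=\psi_i(z)-(|F_i|+1)c_i-\big[R_{\bar F_i}-H_{\bar F_i}(x)\big]-\big[R_{F_i}-\Phi_{F_i}(z)\big]-f_i, \tag{17}$$

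with nonnegative brackets. Hence $Q_i\le Q_i^*$, and the inequality is strict if $c_i>0$.

Suppose that every bid with $c_i>0$ leads to a profile settled on $F_i$. Take any $z_0\ge0$ and a small $c_i>0$, and apply Lemma 1(a) with $\rho=\Phi_{F_i}(z_0)$. Then $z=z_0$ and $g_i\ge\psi_i(z_0)-nc_i-\gamma$. So $i$ can obtain a pay-off arbitrarily close to $Q_i^*$.

***Step 2: Play after a positive cover.*** Fix an equilibrium. We show by induction on $|A|$ that if $A$ is closed, $c_{-A}>0$, and all members of $A$ are informed at $s$, then $s$ is settled on $A$. The empty set was treated above.

Let $i\in A$. Then $E_i\ge c_{-A}>0$, so by induction every bid of $i$ leads to a profile settled on $F_i$. Step 1 gives $Q_i(s)=Q_i^*$. Thus $z=z_{\bar F_i}$, and $c_i$, $f_i$ and both brackets in (17) vanish.

This holds for every $i\in A$, so $E_i=c_{-A}$. Therefore $g_i-c_{-A}=R_{\bar F_i}-\Phi_{\bar F_i}(z)$ is nonnegative, and it is zero if $z>0$.

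For a member of $A$ without followers, the vanishing of the second bracket gives $G=zc\ge0$. By Lemma 1(b), $x$ maximizes $H_A$. Identity (16) now gives $z=z_A$.

***Step 3: The equilibrium path.*** On the path every agent is informed. By Steps 1 and 2, $Q_i\ge Q_i^*\ge0$ for every $i$. This proves individual rationality. It also excludes a deadlock, in which some agent receives $-1$.

If some $c_i$ were positive, the profile would be settled on $F_i$ by Step 2, and (17) would give $Q_i<Q_i^*$. So $c=0$. It follows that $G\le0$, $z=0$, and $g_i\ge\max\{R_{\bar F_i},0\}$ for every $i$. By (16),

$$R_{\bar F_i}\le g_i\le\sum_{j\in\bar F_i}g_j=H_{\bar F_i}(x)-G^--\sum_{j\in\bar F_i}f_j\le R_{\bar F_i}.$$

All these inequalities must be equalities. So $G=0$, all fines vanish, every follower receives zero, and $x$ maximizes each $H_{\bar F_i}$. By Lemma 1(b), $x$ solves SYSTEM. The payments sum to zero.

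***Step 4: Existence.*** Given a nonempty closed set $A$ and the bids outside it, choose any maximizer $x$ of $H_A$. Take slopes as in Lemma 1(c), and let $c_j=0$ on $A$. Choose $i_A\in A$ with no predecessor in $A$. We set $d_j=\hat g_j+w_j(x_j)-u_j(x_j)$, which gives $G=\sum_{j\in A}\hat g_j-R_A$. The targets $\hat g_j$ are as follows.

*Case 1: $c_{-A}>0$.* Let $\hat g_j=c_{-A}$ for all $j\in A$, and add $R_A-\Phi_A(z_A)$ to the target of $i_A$. Then $G=z_Ac_{-A}$, so the profile is settled on $A$, and $g_j=\hat g_j$.

For $i\in A$ we have $E_i=c_{-A}$, and (16) for $\bar F_i$ gives $R_{\bar F_i}-\Phi_{\bar F_i}(z)=g_i-E_i$. The right side is nonnegative, and it is zero if $z>0$. Hence $z=z_{\bar F_i}$, $g_i=\psi_i(z)$ and $Q_i=Q_i^*$.

*Case 2: $c_{-A}=0$ and $R_A\ge0$.* Let $\hat g_{i_A}=R_A$, and let the other targets be zero. Then $G=0$, $z=0$ and $g_j=\hat g_j$. For $i\in A$, (16) gives $R_{\bar F_i}=g_i\ge0$. So $Q_i=Q_i^*$.

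*Case 3: $c_{-A}=0$ and $R_A<0$.* Here $A\ne N$, because $R_N=W\ge0$. Choose the targets nonnegative and so large that every claim in $A$ exceeds some claim outside $A$. Then $G>0$, and there is a deadlock in which no member of $A$ pays. For $i\in A$,
$$R_{\bar F_i}=H_{\bar F_i}(x)=R_A-\sum_{j\in A\setminus\bar F_i}\hat g_j<0.$$
So $Q_i=0=Q_i^*$.

It remains to check that no other bid gives $i\in A$ more than $Q_i^*$.

- If $E_i+c_i>0$ after the change, the new profile is settled on $F_i$. Then (17) gives $Q_i\le Q_i^*$.
- If $E_i+c_i=0$ and $R_{F_i}<0$, there is a deadlock, so $Q_i\le0\le Q_i^*$.
- If $E_i+c_i=0$ and $R_{F_i}\ge0$, a maximizer of $H_{F_i}$ is traded with certainty. Then (15) gives $Q_i\le R_{\bar F_i}\le Q_i^*$.

These three statements also hold when $F_i=\emptyset$, because $R_\emptyset=-G$.

The plan is therefore stable. By Lemma 2 there is an equilibrium whose path is given by Case 2 with $A=N$. Its trade is an arbitrarily chosen solution of SYSTEM. ∎

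## Appendix D: Proof of Theorem 3

Fix the pay-off functions of the agents other than $i$. Write $W(v)$ for the optimal welfare when $i$ has pay-off function $v$. The game that follows a bid of $i$ does not depend on $v$. Let $\mathcal O$ be the set of outcomes of the equilibria of these continuation games, over all bids of $i$. Let $\Pi(v)$ be the supremum of $i$'s expected pay-off over $\mathcal O$.

Suppose $W(v)>\varepsilon$, and fix an equilibrium. Any outcome in $\mathcal O$ that gives $i$ at least its equilibrium pay-off is itself an equilibrium outcome. To see this, let $i$ make the corresponding bid, use the corresponding continuation after that bid, and keep all other continuations unchanged. It follows that $\Pi(v)$ is the supremum of $i$'s equilibrium pay-offs, and that it is approached by efficient outcomes. Individual rationality and budget balance give $0\le\Pi(v)\le W(v)$.

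If $W(u_i)\le\max\{W_{-i},\varepsilon\}$, there is nothing more to prove. Otherwise choose $m$ with $\max\{W_{-i},\varepsilon\}<m<W(u_i)$.

Let $v_0(\xi)=-\Lambda|\xi|^2$. By compactness of $X$, $W(v_0)\to W_{-i}$ as $\Lambda\to\infty$. So we may fix $\Lambda>0$ with $W(v_0)<m$. Put $v_\tau=(1-\tau)v_0+\tau u_i$, and let $\tau_0$ be the largest $\tau\in[0,1]$ with $W(v_\tau)=m$. Then $W(v_\tau)\ge m>\varepsilon$ on $[\tau_0,1]$.

For $\tau<1$, the function $v_\tau$ is strictly concave. Hence all solutions of SYSTEM give $i$ the same trade $\xi(\tau)$.

As functions of $\tau\in[\tau_0,1]$, both $W(v_\tau)$ and $\Pi(v_\tau)$ are finite-valued suprema of affine functions with uniformly bounded slopes. They are therefore convex and Lipschitz. At each $\tau\in(\tau_0,1)$, both suprema are approached by outcomes in which $x_i=\xi(\tau)$ with probability one. So both functions have the subgradient $u_i(\xi(\tau))-v_0(\xi(\tau))$ at $\tau$. Their derivatives agree almost everywhere, and they differ by a constant. Therefore

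$$\Pi(u_i)=W(u_i)-m+\Pi(v_{\tau_0})\ge W(u_i)-m.$$

Letting $m$ decrease to $\max\{W_{-i},\varepsilon\}$ completes the proof. ∎
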